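# EXPONENTIAL OVERSHOOT OF TSENG'S ALGORITHM WITH SEPARATE SELF-ADAPTIVE STEP SIZES FOR A SYSTEM OF MONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial viscosity Tseng algorithm of Eslamian and Kamandi for a system of $m$ monotone inclusions, in which each inclusion adapts its own step size without a line search. Its overshoot is the worst-case factor by which the iterates exceed their natural a priori bound. For viscosity parameters at most $1/2$ and a fixed step reduction parameter, we determine the logarithm of the overshoot up to constants, for arbitrary weights. For equal weights, let $K$ be the initial step size times the Lipschitz constant. The overshoot is $((1+o(1))K^2/m)^m$ when $\sqrt m\ll K\ll m$, and $\exp(\Theta(K^2))$ when $m\ge K^2\gg1$. One step size shared by all inclusions gives at most $\exp(O(\log^2K))$. As a first application, for viscosity parameters $1/(n+1)$ and $K^2\ge16m$, we construct a planar convex problem on which the algorithm needs a number of iterations exponential in $m$. We also find the exact condition under which the convergence theorem extends to countably many inclusions.

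*2020 Mathematics Subject Classification.* Primary: 47H05, 47J25; Secondary: 65K15, 90C60.

*Key words and phrases.* System of monotone inclusions, Tseng's splitting algorithm, self-adaptive step size, lower bound.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $B:\mathcal H\to2^{\mathcal H}$ be maximal monotone, and let $A:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz. Variational inequalities and many convex programs ask for a zero of $A+B$. The forward-backward method [5] can fail for this problem when $A$ is not cocoercive. Tseng [16] resolved the difficulty with a correction step:

$$u=(I+\lambda B)^{-1}(w-\lambda Aw),\qquad v=u+\lambda(Aw-Au).\tag{1}$$

His method needs either $\lambda<1/L$ or a line search. Gibali and Thong [3] and Yang and Liu [18] avoid both. They accept every step and shorten the next one if the observed Lipschitz ratio was too large.

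Eslamian and Kamandi [2] carried this idea over to systems. For $i=1,\dots,m$, let $B^{(i)}$ be maximal monotone and let $A^{(i)}$ be monotone and $L_i$-Lipschitz. Let $T^{(i)}$ be $\zeta_i$-generalized demimetric, with $I-T^{(i)}$ demiclosed at zero. The problem is to find a point of

$$\Omega=\bigcap_i\Big(\operatorname{Fix}(T^{(i)})\cap(A^{(i)}+B^{(i)})^{-1}(0)\Big),\tag{2}$$

which is assumed nonempty. Their method combines (1) with inertia [12] and viscosity [7].

**Algorithm 1**

**Initialization.** Choose $x_0,x_1\in\mathcal H$, $\alpha>0$, $\lambda_1^{(i)}>0$, $\gamma_i\in(0,1)$ and a contraction $f$ with constant $b\in[0,1)$.

**Step 1.** Using the iterates already computed, choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\beta_n$. Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** For each $i$, obtain $u_n^{(i)},v_n^{(i)}$ from (1) with data $w_n,A^{(i)},B^{(i)},\lambda_n^{(i)}$. Put

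$$y_n^{(i)}=v_n^{(i)}+\operatorname{sign}(\zeta_i)\,\theta_n^{(i)}(T^{(i)}-I)v_n^{(i)}.$$

**Step 3.** Put $z_n=\sum_ia_iy_n^{(i)}$ and $x_{n+1}=\xi_nf(z_n)+(1-\xi_n)z_n$. Update

$$\lambda_{n+1}^{(i)}=\lambda_n^{(i)}\min\Big\{1,\frac{\gamma_i}{\rho_n^{(i)}}\Big\},\qquad \rho_n^{(i)}=\frac{\lambda_n^{(i)}\|A^{(i)}w_n-A^{(i)}u_n^{(i)}\|}{\|w_n-u_n^{(i)}\|},\tag{3}$$

with the conventions $0/0=0$ and $\gamma_i/0=\infty$.

Throughout, the parameters satisfy the conditions of [2]:

1. $\xi_n\in(0,1)$, $\xi_n\to0$ and $\sum_n\xi_n=\infty$.
2. $a_i>0$ and $\sum_ia_i=1$.
3. For each $i$, the $\theta_n^{(i)}$ lie in a compact subset of $(0,2/|\zeta_i|)$.
4. $\beta_n>0$ and $\beta_n/\xi_n\to0$.

By [2, Theorem 3.1], $x_n$ converges strongly to the point $x^*=P_\Omega f(x^*)$. The proof begins with the estimate $\|x_n-x^*\|\le R$, where

$$R=\max\Big\{\|x_1-x^*\|,\ \frac{M+\|f(x^*)-x^*\|}{1-b}\Big\},\qquad M=\sup_n\frac{\beta_n}{\xi_n}.$$

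That estimate is valid if no ratio $\rho_n^{(i)}$ exceeds $1$. The ratios exceed $1$ only finitely often, so the convergence theorem is unaffected. However, the theorem says nothing about the cost of these exceptional iterations.

We determine this cost. Put $K_i=\lambda_1^{(i)}L_i$, and let the *overshoot* $\Gamma$ be the worst-case value of $\sup_n\|x_n-x^*\|/R$. When $\xi_n\le1/2$ and $\gamma_i=\gamma$, our main result (Theorem 3.4) says that $\log\Gamma$ equals

$$\Psi=\sum_i\Big[\log(1+a_iK_i^2)+\log_+^2(a_iK_i)\Big]\tag{4}$$

up to multiplicative and additive constants depending only on $\gamma$. The first term is the effect of passing from one inclusion to a system. An inclusion that has always been satisfied has learned nothing about its Lipschitz constant, and the overshoot caused by one inclusion can carry the iterate to a place where the next one is violated for the first time.

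This limits improvements of [2] in two directions. With equal weights and $\xi_n=1/(n+1)$, there is no iteration bound polynomial in $m$ and the $K_i$, even for convex problems in the plane (Theorem 4.1). With $\xi_n\le1/2$, the convergence theorem extends to countable systems exactly when $\sum_ia_iK_i^2<\infty$ (Theorem 4.2). We also give two small modifications that remove the dependence on $m$ from the overshoot.

The closest earlier results that we know concern gradient methods with *prescribed* decreasing step sizes. Exponential transients appear in the bounds of Moulines and Bach [8]. Yang, Li, Fatkhullin and He [17] proved that they are unavoidable for such steps and that adaptive steps prevent them. Our results show that they return when the components of a system adapt separately. Recent parameter-free methods such as [11, 14] treat a single variational inequality. We know of no earlier overshoot estimate for systems. The device of fixing an operator only when the algorithm reaches it is the resisting oracle of Nemirovski and Yudin [9].

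## 2. Preliminaries

We write $t_+=\max\{t,0\}$, $\log_+t=(\log t)_+$ and

$$\phi(\kappa)=(\kappa^2-1)_+,\qquad h(\kappa,\rho)=\sqrt{1+(\rho^2-1)_+(1+\kappa^2)},\qquad \Pi_\gamma(s)=\prod_{k\ge0}(1+s\gamma^k).$$

**Definition 2.1** ([4]). Let $\zeta\ne0$. A mapping $T$ with $\operatorname{Fix}(T)\neq\emptyset$ is *$\zeta$-generalized demimetric* if

$$\zeta\langle x-p,x-Tx\rangle\ge\|x-Tx\|^2\qquad(x\in\mathcal H,\ p\in\operatorname{Fix}(T)).$$

The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

The fixed point set of a generalized demimetric mapping is closed and convex [15]. We also use the following standard facts [1]. Resolvents are firmly nonexpansive. For $A,B$ as in (1), the sum $A+B$ is maximal monotone. Hence its zero set is closed and convex, and its graph is sequentially closed in the weak-strong topology.

**Lemma 2.2** ([13]). *Let $s_n\ge0$, $\eta_n\in(0,1)$, $\sum\eta_n=\infty$ and $s_{n+1}\le(1-\eta_n)s_n+\eta_n\delta_n$. Suppose that $\limsup_k\delta_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

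Part (a) of the next lemma is Tseng's inequality [16].

**Lemma 2.3.** *Let $u,v$ be given by (1) and let $0\in(A+B)p$. Put $\kappa=\lambda L$ and $\rho=\lambda\|Aw-Au\|/\|w-u\|$, so that $\rho\le\kappa$. Then:*

*(a) $\|v-p\|^2\le\|w-p\|^2-(1-\rho^2)\|w-u\|^2$.*

*(b) $\|v-p\|\le h(\kappa,\rho)\|w-p\|$.*

*(c) If $\rho>1$ and $t=\kappa/\rho$, then $h(\kappa,\rho)\le\kappa^2/t$ and $h(\kappa,\rho)-1\le\phi(\kappa)-\phi(t)$.*

*Proof.* Since $w-v\in\lambda(A+B)u$, we have $\langle w-v,u-p\rangle\ge0$. So (a) follows from the identity

$$\|v-p\|^2=\|w-p\|^2-\|w-u\|^2+\|v-u\|^2-2\langle w-v,u-p\rangle.$$

Put $d=w-p$ and $e=\lambda(Aw-Ap)$. Firm nonexpansiveness of the resolvent gives $\|u-p-\frac12(d-e)\|\le\frac12\|d-e\|$. Therefore

$$\|w-u\|\le\tfrac12\|d+e\|+\tfrac12\|d-e\|\le\sqrt{\|d\|^2+\|e\|^2}\le\sqrt{1+\kappa^2}\,\|d\|.$$

Together with (a), this proves (b).

For (c), we have $h^2=\rho^2\kappa^2+\rho^2-\kappa^2\le\rho^2\kappa^2$, which is the first claim. With $X=\kappa^2$ and $Y=t^2$ we have $1\le Y<X$, and

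$$(1+X-Y)^2-h^2=\frac{(X-Y)(Y-1)(X-Y+1)}{Y}\ge0.$$

This is the second claim. □

**Lemma 2.4.** *Let $\gamma\in(0,1)$, $a\in(0,1]$ and $\kappa_1=K$. Suppose that $0\le\rho_n\le\kappa_n$ and $\kappa_{n+1}=\kappa_n\min\{1,\gamma/\rho_n\}$. Then $h_n=h(\kappa_n,\rho_n)$ satisfies*

$$\sum_n(h_n-1)\le\phi(K),\qquad \prod_n\big(1+a(h_n-1)\big)\le\big(1+a\phi(K)\big)\Pi_\gamma(aK).\tag{5}$$

*Moreover, for $s>0$,*

$$\log\Pi_\gamma(s)\le\frac{\log_+^2s}{2\log(1/\gamma)}+\log_+s+\frac{2\min\{s,1\}}{1-\gamma}.\tag{6}$$

*Proof.* Call $n$ *bad* if $\rho_n>1$. Otherwise $h_n=1$. At a bad index, $t_n=\kappa_n/\rho_n\ge1$ and $\kappa_{n+1}=\gamma t_n\le t_n$. Lemma 2.3(c) then gives $h_n-1\le\phi(\kappa_n)-\phi(\kappa_{n+1})$, and the first inequality telescopes.

Put $Q=1+a\phi$. At a bad index, Lemma 2.3(c) also gives

$$(h_n-1)\phi(t_n)\le(\kappa_n^2-t_n)t_n\le\phi(\kappa_n)t_n.$$

It follows that

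$$\big(1+a(h_n-1)\big)Q(t_n)\le Q(\kappa_n)+a^2\phi(\kappa_n)t_n\le Q(\kappa_n)(1+at_n).$$

We have $Q(\kappa_{n+1})\le Q(t_n)$, and $t_n\le K\gamma^k$ if $k$ bad indices precede $n$. Multiplying over the bad indices proves the second inequality.

For (6), use $\log(1+x)\le\log_+x+\min\{x,1/x\}$ with $x=s\gamma^k$. Comparison with an integral bounds the sum of the first terms by the first two terms of (6). The second terms form at most two geometric progressions with ratio $\gamma$, each starting at a value at most $\min\{s,1\}$. □

## 3. Overshoot analysis

Fix the numbers $a_i,L_i,\lambda_1^{(i)},\gamma_i$, the sequences $\xi_n,\beta_n$ and the rule for choosing $\alpha_n$. Define

$$\Gamma=\sup\ \sup_{n\ge1}\frac{\|x_n-x^*\|}{R}.$$

The outer supremum runs over all Hilbert spaces, problems (2), contractions and initial points. Note that $R=x_1$ if $\mathcal H=\mathbb R$, $f=0$, $0\in\Omega$ and $x_0=x_1=M$. In particular, $\Gamma\ge1$.

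**Theorem 3.1.** *Algorithm 1 satisfies*

$$\Gamma\le\exp\Big(\sum_ia_i\phi(K_i)\Big)\qquad\text{and}\qquad\Gamma\le\prod_{i:\,K_i>1}\big(1+a_i\phi(K_i)\big)\,\Pi_{\gamma_i}(a_iK_i).$$

*Proof.* Expanding the square and using Definition 2.1, we get

$$\|y_n^{(i)}-x^*\|^2\le\|v_n^{(i)}-x^*\|^2-\theta_n^{(i)}\Big(\frac2{|\zeta_i|}-\theta_n^{(i)}\Big)\|T^{(i)}v_n^{(i)}-v_n^{(i)}\|^2.\tag{7}$$

Put $h_n^{(i)}=h(\lambda_n^{(i)}L_i,\rho_n^{(i)})$ and $g_n=\sum_ia_ih_n^{(i)}\ge1$. By (7) and Lemma 2.3(b),

$$\|z_n-x^*\|\le g_n\|w_n-x^*\|.$$

With $\eta_n=(1-b)\xi_n$, it follows that

$$\|x_{n+1}-x^*\|\le(1-\eta_n)g_n\big(\|x_n-x^*\|+\xi_nM\big)+\xi_n\|f(x^*)-x^*\|.$$

Since $\xi_n(M+\|f(x^*)-x^*\|)\le\eta_nR$, induction gives

$$\|x_n-x^*\|\le R\prod_{k<n}g_k.\tag{8}$$

Now

$$g_n=1+\sum_ia_i(h_n^{(i)}-1)\le\prod_i\big(1+a_i(h_n^{(i)}-1)\big)\le\exp\Big(\sum_ia_i(h_n^{(i)}-1)\Big),$$

and $h_n^{(i)}=1$ for all $n$ if $K_i\le1$. Both bounds follow from (5). □

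The lower bounds use problems of the form

$$\mathcal H=\mathbb R,\qquad B^{(i)}=0,\qquad T^{(i)}=I,\qquad f=0,\qquad x_0=x_1>0.\tag{9}$$

Then (1) reads $u=w-\lambda Aw$ and $v=w-\lambda Au$. Each nonzero operator will have the form

$$A(x)=L(x-\tau)_+-N\big((-x)_+\big),\tag{10}$$

where $\tau\ge0$ and $N$ is nondecreasing and $L$-Lipschitz, with $N(0)=0$. Such an $A$ is the $L$-Lipschitz derivative of a convex function. It has two properties, valid for every $\lambda>0$:

$$u=v=w\ \text{ if }0<w\le\tau,\qquad\qquad v>0\ \text{ if }w>0.\tag{11}$$

The first is clear. For the second, if $u\le\tau$, then $Au\le0$ and $v\ge w$. If $u>\tau$, then $v=w-\kappa(1-\kappa)(w-\tau)\ge3w/4$, where $\kappa=\lambda L$.

Our first construction needs only the following property of the step sizes.

**(P)** Each $\lambda_n^{(i)}>0$ is determined by the quantities computed before iteration $n$. Also, $\lambda_n^{(i)}\ge\lambda_1^{(i)}$ whenever $u_k^{(i)}=w_k$ for all $k<n$.

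Rule (3) has this property. So does the nonmonotone rule of Liu and Yang [6], applied to each inclusion separately.

**Theorem 3.2.** *Let $\xi_n\le1/2$, and let the step sizes follow any rule with property (P). Let $S_1,\dots,S_J$, where $J\ge1$, be disjoint sets of indices $i$ with $K_i\ge4$, such that*

$$\mu_j:=\sum_{i\in S_j}a_iK_i^2\ge16\qquad(1\le j\le J).$$

*Then there is a problem (9) with $\Omega=\{0\}$, in which each $A^{(i)}$ is either zero or of the form $L_i(I-P_{[0,\tau_i]})$, such that*

$$x_{n+1}\ge\frac{\mu_n}8\,w_n\ge\frac{\mu_n}8\,x_n\qquad(1\le n\le J).$$

*Proof.* Put $A^{(i)}=0$ outside $\bigcup_jS_j$. The other operators have the form (10) with $N(y)=L_iy$. Set $w_0=0$.

At iteration $n$ we fix $\tau_i=w_{n-1}$ for $i\in S_n$. We show inductively that $w_n\ge2w_{n-1}$ and $w_n\ge x_n>0$. By (11), the operators of $S_n$ then return $u_k^{(i)}=v_k^{(i)}=w_k$ for all $k<n$. The later choice of their thresholds is therefore consistent with the earlier iterations.

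The two inequalities hold for $n=1$. Assume that they hold up to $n$, and let $i\in S_n$. By (P), $\kappa=\lambda_n^{(i)}L_i\ge K_i\ge4$. Thus

$$-u_n^{(i)}=\kappa(w_n-w_{n-1})-w_n\ge\frac{\kappa w_n}4>0.$$

Since $v_n^{(i)}=w_n-\kappa u_n^{(i)}$, we obtain

$$v_n^{(i)}\ge K_i\big(K_i(w_n-w_{n-1})-w_n\big)\ge\frac{K_i^2w_n}4.\tag{12}$$

All other inclusions return nonnegative numbers, by (11). Hence

$$x_{n+1}=(1-\xi_n)z_n\ge\frac{\mu_nw_n}8\ge2w_n.$$

In particular $x_{n+1}\ge x_n$, so $w_{n+1}\ge x_{n+1}$. This completes the induction. Finally, $\tau_i=0$ for $i\in S_1$, so $\Omega=\{0\}$. □

**Remark 1.** These examples are feasibility problems for nested intervals, written with gradients of squared distances. They are therefore instances of the split feasibility problem in [2, Section 4.4].

If $a_iK_i$ is large, one inclusion can cause many overshoots before its step size becomes safe.

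**Theorem 3.3.** *Let $\xi_n\le1/2$ and $\gamma_i=\gamma$, and use rule (3). For $\varepsilon\in(0,1]$, put $q=\gamma/(1+\varepsilon)$ and $E=32/(\varepsilon q)$. Then*

$$\log\Gamma\ge\sum_{i:\,a_iK_i\ge E}\Big[\frac{\log^2(a_iK_i/E)}{2\log(1/q)}+\log\frac1{a_i}\Big].$$

*Proof.* We use (9) and put $A^{(i)}=0$ if $a_iK_i<E$. The remaining inclusions act one after another, each during a block of consecutive iterations. As before, $w_0=0$, and we maintain $w_n\ge2w_{n-1}$ and $w_n\ge x_n>0$.

Consider the block of one inclusion, starting at iteration $n_0$, and drop the index $i$. Its operator will have the form (10) with $\tau=w_{n_0-1}$. By (11), its step size is unchanged before $n_0$, and all the other inclusions return nonnegative numbers during the block.

Let $J\ge1$ be the number of integers $k\ge0$ with $aKq^k\ge E$. The block consists of the iterations $n=n_0+k$, $0\le k\le J$. We shall arrange that

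$$\kappa_n:=\lambda_nL=Kq^k\quad(0\le k\le J),\qquad w_n\ge\frac8qw_{n-1}\quad(1\le k\le J).\tag{13}$$

Note that $a\kappa_n\ge qE\ge32$ throughout the block.

Assume (13) up to the current iteration $n$. Put

$$d_n=w_n-\tau,\qquad r_n=-u_n=\kappa_nd_n-w_n,$$

with $d_{n_0-1}=r_{n_0-1}=0$. Since $w_n/2\le d_n\le w_n$, we have $\kappa_nw_n/4\le r_n\le\kappa_nw_n$. For $k\ge1$, (13) gives $r_{n-1}\le\kappa_{n-1}w_{n-1}\le\kappa_nw_n/8$. In all cases, therefore,

$$r_n-r_{n-1}\ge\frac{\kappa_nw_n}8\ge w_n.\tag{14}$$

So far $N$ has been defined only on $[0,r_{n-1}]$.

If $k<J$, extend $N$ affinely to $[r_{n-1},r_n]$ with $N(r_n)=\varepsilon Ld_n$. Its increment $\varepsilon L(d_n-d_{n-1})$ lies in $[0,Lw_n]$, so by (14) the slope lies in $[0,L]$. Now

$$Aw_n-Au_n=(1+\varepsilon)Ld_n,\qquad w_n-u_n=\kappa_nd_n.$$

Hence $\rho_n=1+\varepsilon$ and $\kappa_{n+1}=q\kappa_n$. Also $v_n=w_n+\varepsilon\kappa_nd_n$, so

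$$w_{n+1}\ge x_{n+1}\ge\frac{\varepsilon a\kappa_n}4w_n\ge\frac8qw_n.$$

This proves (13) for the next iteration.

If $k=J$, extend $N$ to $[r_{n-1},\infty)$ with slope $L$. By (14), $v_n\ge\kappa_n(r_n-r_{n-1})\ge\kappa_n^2w_n/8$. Hence

$$w_{n+1}\ge x_{n+1}\ge\frac{a\kappa_n^2}{16}w_n\ge\frac{64}aw_n.$$

The operator is now completely defined, and the next block can start.

Since $\varepsilon/4\ge1/E$, the block increases $\log x_n$ by at least

$$\sum_{k\ge0}\log_+\frac{aKq^k}E+\log\frac1a\ \ge\ \frac{\log^2(aK/E)}{2\log(1/q)}+\log\frac1a.$$

Taking $x_1=M$ and summing over the blocks completes the proof. □

We can now prove the main result.

**Theorem 3.4.** *Consider Algorithm 1 with $\xi_n\le1/2$ and $\gamma_i=\gamma$, and let $\Psi$ be given by (4). There is a constant $C$, depending only on $\gamma$, such that*

$$\frac\Psi C-C\le\log\Gamma\le C\Psi.$$

*Suppose in addition that $a_i=1/m$ and $K_i=K\ge4$. Then the following hold, with $\gamma$ and $\{\xi_n\}$ fixed in the limits.*

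*(i) $2^{\min\{m,\lfloor K^2/32\rfloor\}}\le\Gamma\le e^{K^2-1}$.*

*(ii) If $K^2/m\to\infty$ and $K/m\to0$, then $\Gamma^{1/m}=(1+o(1))K^2/m$.*

*(iii) If $K^2/m\to\infty$, with $m$ bounded or not, then*

$$\log\Gamma=(1+o(1))\,m\Big[\log\frac{K^2}m+\frac{\log_+^2(K/m)}{2\log(1/\gamma)}\Big].$$

*Proof.* Write $\Psi=\Psi_1+\Psi_2$, where $\Psi_1=\sum_i\log(1+a_iK_i^2)$. For $K_i>1$ we have

$$\log_+(a_iK_i)\le\log(1+a_iK_i^2),\qquad\min\{a_iK_i,1\}\le2\log(1+a_iK_i^2).\tag{15}$$

The upper bound follows from Theorem 3.1, (6) and (15).

For the lower bound, discard the indices with $K_i<4$. They contribute at most $16$ to $\Psi_1$. Make each remaining index with $a_iK_i^2\ge16$ a set by itself. Collect the others greedily into sets with $16\le\mu_j<32$. The leftover indices contribute less than $16$.

Every set obtained in this way satisfies

$$\sum_{i\in S_j}\log(1+a_iK_i^2)\le24\log(\mu_j/8).$$

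Indeed, $\log(1+\mu)\le24\log(\mu/8)$ for $\mu\ge16$, and $\mu\le24\log(\mu/8)$ on $[16,32]$. Theorem 3.2 now gives

$$\log\Gamma\ge\frac{\Psi_1-32}{24}.\tag{16}$$

Next apply Theorem 3.3 with $\varepsilon=1$. We have

$$\log_+^2s\le2\log_+^2(s/E)+2\min\{s,1\}\log^2E.$$

Together with (15), this gives $\Psi_2\le C'(\log\Gamma+\Psi_1)$, where $C'$ depends only on $\gamma$. Combining this with (16) proves the lower bound.

(i) The upper bound is Theorem 3.1. For the lower bound, apply Theorem 3.2 to sets of size $\lceil16m/K^2\rceil$. There are $m$ such sets if $K^2\ge16m$, and at least $\lfloor K^2/32\rfloor$ otherwise. Each of them at least doubles the iterate.

(ii) Put $\mu=K^2/m$ and apply Theorem 3.2 to singletons. Then $w_{n-1}\le8w_n/\mu$, so (12) yields

$$x_{n+1}\ge(1-\xi_n)\,\mu\Big(1-\frac8\mu-\frac1K\Big)x_n\qquad(1\le n\le m).$$

The hypotheses force $m\to\infty$ and $K\to\infty$. Since $\xi_n\to0$, we get $\Gamma^{1/m}\ge(1-o(1))\mu$. Conversely, Theorem 3.1 gives

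$$\Gamma^{1/m}\le(1+\mu)\exp\Big(\frac K{m(1-\gamma)}\Big)=(1+o(1))\mu.$$

(iii) Let $F$ be the expression in brackets and put $s=K/m$. Then $F\to\infty$ and $\log_+s=O(\sqrt F)$. By Theorem 3.1 and (6),

$$m^{-1}\log\Gamma\le F+O(\sqrt F).$$

For the reverse inequality, fix $\varepsilon\in(0,1]$. If $s<E$, Theorem 3.2 gives

$$m^{-1}\log\Gamma\ge\log\frac{K^2}{8m}=F-O_\varepsilon(1).$$

If $s\ge E$, we use Theorem 3.3 and the identity $\log(K^2/m)=\log m+2\log s$ to obtain

$$m^{-1}\log\Gamma\ge\frac{\log(1/\gamma)}{\log(1/q)}F-O_\varepsilon(\sqrt F).$$

Since $q\to\gamma$ as $\varepsilon\to0$, the claim follows. □

**Remark 2.** The lower bounds (16), (i) and (ii) use only property (P). They cannot be avoided by changing what an inclusion does with its step size after its first violation. They also hold for every admissible choice of the inertial parameters.

**Remark 3.** For $m\ge K^2\gg1$, part (i) determines $\log\Gamma$ only up to a constant factor. We do not know the exact constant in this range.

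## 4. Applications

### 4.1. The common minimizer problem

A large excursion need not be expensive if the iterates return quickly. We now show that the return can take exponentially long. We use $\xi_n=1/(n+1)$, the choice made in [2, Example 5.2].

**Theorem 4.1.** *Let $m\ge3$ and $K\ge4\sqrt m$. Consider Algorithm 1 with $a_i=1/m$, $\lambda_1^{(i)}=1$, $\xi_n=1/(n+1)$, $f=0$ and $x_0=x_1=(1,0)\in\mathbb R^2$. Put $\beta=\sup_n\beta_n$.*

*There is a problem (2) with $\Omega=\{0\}$ and $T^{(i)}=I$, in which each $A^{(i)}$ is a $K$-Lipschitz gradient of a convex function and each $B^{(i)}$ is a convex subdifferential, such that*

$$\|x_n\|\ge1\qquad\text{and}\qquad\max_i\operatorname{dist}\big(0,(A^{(i)}+B^{(i)})x_n\big)\ge1$$

*for every*

$$1\le n\le\frac1{\sqrt{3(1+\beta)}}\Big(\frac{K^2}{8m}\Big)^{(m-2)/2}.$$

*Proof.* Write $x_n=(s_n,t_n)$ and $w_n=(\hat s_n,\hat t_n)$. For $i\le m-2$, take

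$$A^{(i)}(s,t)=\big(K(s-P_{[0,\tau_i]}s),\,0\big),\qquad B^{(i)}=0.$$

Take $A^{(m-1)}=A^{(m)}=0$. Let $B^{(m-1)}$ be the normal cone operator of $D=\{(s,t):0\le s\le t\}$, and let $B^{(m)}$ be the subdifferential of $(s,t)\mapsto|t|$. The last two step sizes remain equal to $1$.

When $\hat s_n>0$, the last two inclusions return points with nonnegative first coordinate. So the induction in Theorem 3.2 applies to the first coordinate, with $S_j=\{j\}$ for $j\le m-2$. It provides thresholds such that $\tau_1=0$, $s_n\ge1$ for $n\le m-1$, and

$$\hat s_{m-1}\ge S:=\Big(\frac{K^2}{8m}\Big)^{m-2}.$$

The first and last inclusions force $\Omega=\{0\}$. For $n\le m-1$ the conclusion holds, because $\|A^{(1)}x_n\|=Ks_n\ge1$.

Now consider the second coordinate. The first $m-2$ inclusions return $\hat t_n$, and the last one returns at least $\hat t_n-1$. The vectors $(0,1)$ and $(1,1)$ are recession directions of $D$. Hence $(s',t')=P_Dw_n$ satisfies $t'\ge\hat t_n$ and $s'+t'\ge\hat s_n+\hat t_n$. Since $t'\ge s'$, it follows that

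$$t'\ge\max\{\hat t_n,(\hat s_n+\hat t_n)/2\}.$$

Put $c=1+\beta$. Since $\hat t_n\ge t_n-\beta$, we obtain

$$(n+1)t_{n+1}\ge n(t_n-c)\qquad(n\ge1).\tag{17}$$

In particular, $t_n\ge-c(n-1)$. At iteration $m-1$, the second coordinate of $z_{m-1}$ is therefore at least

$$\Big(1-\frac1{2m}\Big)\hat t_{m-1}+\frac S{2m}-\frac1m\ \ge\ \frac S{2m}-c(m-1).$$

Thus $mt_m\ge S/3-c(m-1)^2$. By (17), $nt_n\ge S/3-c(n-1)^2$ for all $n\ge m$.

If also $cn^2\le S/3$, then $nt_n\ge c(2n-1)\ge n$. Hence $t_n\ge1$ and $\operatorname{dist}(0,B^{(m)}x_n)=1$, which completes the proof. □

### 4.2. Countable systems of inclusions

Algorithm 1 and conditions 1–4 also make sense when $i$ ranges over $\mathbb N$.

**Theorem 4.2.** *Let the index set be countable.*

*(a) If $\sum_ia_iK_i^2<\infty$, then for every problem (2) the algorithm is well defined and $x_n$ converges strongly to $x^*=P_\Omega f(x^*)$.*

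*(b) If $\sum_ia_iK_i^2=\infty$ and $\xi_n\le1/2$, then there is a problem (9) with $\Omega=\{0\}$ for which the algorithm is well defined and $x_n\ge2^{n-1}x_1$ for all $n$.*

*Proof.* (b) The indices with $K_i<4$ contribute at most $16$ to the series. The others can therefore be divided into infinitely many finite sets $S_j$ with $\mu_j\ge16$. Run the construction of Theorem 3.2 indefinitely. At iteration $n$, every inclusion outside $S_1\cup\dots\cup S_n$ returns $w_n$, so the series defining $z_n$ converges.

(a) We keep the notation of the proof of Theorem 3.1. By (5), $h_n^{(i)}\le1+K_i^2$, so the series defining $z_n$ converges absolutely. Also, $e_n=g_n-1$ satisfies

$$\sum_ne_n\le\sum_ia_i\phi(K_i)<\infty.$$

By (8), $\{x_n\}$ is bounded, and hence so are $\{w_n\}$ and $\{z_n\}$. Put

$$D_n=\sum_ia_i\big(h_n^{(i)}\|w_n-x^*\|-\|y_n^{(i)}-x^*\|\big),$$

which is a sum of nonnegative terms. Then $\|z_n-x^*\|\le g_n\|w_n-x^*\|-D_n$. So, for some constant $C$,

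$$\|x_{n+1}-x^*\|\le\|x_n-x^*\|-D_n+C(e_n+\xi_n).\tag{18}$$

Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $y=\xi_n(f(x^*)-x^*)$, and enlarging $C$, we also get

$$\|x_{n+1}-x^*\|^2\le(1-\eta_n)\|x_n-x^*\|^2+C(e_n+\beta_n)+2\xi_n\langle f(x^*)-x^*,x_{n+1}-x^*\rangle.$$

Put $\varepsilon_n=C\sum_{k\ge n}e_k$ and $s_n=\|x_n-x^*\|^2+\varepsilon_n$. Then $s_{n+1}\le(1-\eta_n)s_n+\eta_n\delta_n$, where

$$\delta_n=\varepsilon_n+\frac{C\beta_n}{\eta_n}+\frac2{1-b}\langle f(x^*)-x^*,x_{n+1}-x^*\rangle.$$

Take a subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Since $\varepsilon_n\to0$,

$$\liminf_k\big(\|x_{n_k+1}-x^*\|-\|x_{n_k}-x^*\|\big)\ge0.$$

So (18) gives $D_{n_k}\to0$.

Fix $i$. The step sizes $\lambda_n^{(i)}$ are nonincreasing and bounded below by $\min\{\lambda_1^{(i)},\gamma_i/L_i\}$. Hence $\rho_n^{(i)}\le\gamma_i\lambda_n^{(i)}/\lambda_{n+1}^{(i)}\to\gamma_i<1$, and $h_n^{(i)}=1$ for large $n$. Lemma 2.3(a) and (7) now show that, along the subsequence,

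$$w_n-u_n^{(i)}\to0,\qquad w_n-v_n^{(i)}\to0,\qquad T^{(i)}v_n^{(i)}-v_n^{(i)}\to0.$$

Thus $y_{n_k}^{(i)}-w_{n_k}\to0$. These differences are bounded by a constant times $2+K_i^2$. Dominated convergence therefore gives $z_{n_k}-w_{n_k}\to0$, and so $x_{n_k+1}-x_{n_k}\to0$.

Recall that $(w_n-v_n^{(i)})/\lambda_n^{(i)}\in(A^{(i)}+B^{(i)})u_n^{(i)}$. By closedness of the graphs and demiclosedness, every weak cluster point $\bar x$ of $\{x_{n_k}\}$ lies in $\Omega$. Since $\langle f(x^*)-x^*,\bar x-x^*\rangle\le0$ for every such point, $\limsup_k\delta_{n_k}\le0$. Lemma 2.2 completes the proof. □

### 4.3. Two modifications of the algorithm

Neither of the following changes needs a Lipschitz constant or an additional operator evaluation. The first shares information between the inclusions. The second treats a bad step as a failed trial of Tseng's line search.

**Theorem 4.3.** *(a) Suppose that finitely many inclusions use one step size, updated by*

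$$\lambda_{n+1}=\lambda_n\min\Big\{1,\frac\gamma{\max_i\rho_n^{(i)}}\Big\}.$$

*If $K=\lambda_1\max_iL_i\ge1$, then $\Gamma\le K^2\,\Pi_\gamma(K)$, whatever the weights and the number of inclusions.*

*(b) Keep rule (3), but replace $v_n^{(i)}$ by $w_n$ whenever $\rho_n^{(i)}>1$. Then $\Gamma=1$, and $x_n\to x^*$ for every finite or countable system, with no condition on the $K_i$.*

*Proof.* (a) Regard all the operators as $L$-Lipschitz with $L=\max_iL_i$. Since $h$ is nondecreasing in $\rho$, inequality (8) holds with $g_n=h(\lambda_nL,\max_i\rho_n^{(i)})$. Apply (5) with $a=1$.

(b) By Lemma 2.3(a), we now have $\|v_n^{(i)}-x^*\|\le\|w_n-x^*\|$ for all $i$ and $n$. For each $i$, the replacement occurs only finitely often. The proofs of (8) and of Theorem 4.2(a) apply with every $h_n^{(i)}$ replaced by $1$. □

**Remark 4.** For fixed $\gamma$ and large $K$, (6) shows that the bound in (a) is $\exp(O(\log^2K))$. With Theorem 3.4(i), this identifies the separation of the step sizes as the cause of the exponential growth.

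## 5. Numerical illustrations

The first example shows that the effect also occurs for linear equations. Its chain structure is the familiar one of Nesterov [10].

**Example 5.1.** In $\mathbb R^{m+1}$, let

$$\nu_i=\frac{e_i-e_{i+1}}{\sqrt2},\qquad A^{(i)}x=K\langle\nu_i,x\rangle\nu_i,\qquad K\ge1.$$

Take $B^{(i)}=0$, $T^{(i)}=I$, $f=0$, $a_i=1/m$, $\lambda_1^{(i)}=1$ and $x_0=x_1=e_1$. Then $x^*=0$.

By induction, $x_n$ and $w_n$ lie in the span of $e_1,\dots,e_n$. Inclusion $n$ therefore still has step size $1$ at iteration $n$, and it returns

$$w_n+(K^2-K)\langle\nu_n,w_n\rangle\nu_n.$$

No other inclusion affects coordinate $n+1$ at that iteration. Also, inertia does not decrease the modulus of coordinate $n$. Hence

$$\|x_{m+1}\|\ge\Big(\frac{K^2-K}{2m}\Big)^m\prod_{n=1}^m(1-\xi_n).$$

**Example 5.2.** Take equal weights, $\lambda_1^{(i)}=1$, $K=100$, $\gamma=1/2$, $\xi_n=1/(n+1)$ and $\beta_n=10/((n+1)(n+2))$. Table 1 evaluates the bounds proved above, rounded to powers of ten. Its entries come from the formulas and not from computer runs.

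**Table 1.** Worst-case behavior for $K=100$.

| $m$ | Overshoot, lower bound (Thm. 3.2) | Overshoot, upper bound (Thm. 3.1) | Iterations, lower bound (Thm. 4.1) | Overshoot with a shared step, upper bound (Thm. 4.3) |
|---|---|---|---|---|
| 10 | $10^{20}$ | $10^{62}$ | $10^{7}$ | $10^{13}$ |
| 100 | $10^{109}$ | $10^{269}$ | $10^{53}$ | $10^{13}$ |
| 400 | $10^{197}$ | $10^{653}$ | $10^{97}$ | $10^{13}$ |
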